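# Component-Wise Markov Chain Monte Carlo under Bounded Cross-Ratios: Dimension-Free Tensorization and Optimal Mixing of Random Scans

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnson, Jones and Neath (2013) proved that component-wise independence samplers are uniformly ergodic when the proposal dominates the target and the cross-ratios of the target are bounded across every cut of the ordered list of components. The resulting bound on the mixing time is exponential in the number $d$ of components. We show that the cross-ratio bound alone forces variance and entropy to tensorize approximately, with a constant that does not depend on $d$. No Markov property, stationarity, decay rate or weakness of the interaction is assumed. It follows that the uniform random scan mixes from every starting point in $O(d\log d)$ updates, provided each update is a Gibbs step or an independence step whose proposal dominates a fixed multiple of the corresponding marginal. This order is optimal. For compositions and random sequence scans of the same updates we obtain a polynomial bound.

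## 1. Introduction

Consider a target distribution $\varpi$ with a positive density $\pi$ with respect to a product measure on $\mathsf X=\mathsf X_1\times\cdots\times\mathsf X_d$, where $\mathsf X_i\subseteq\mathbb R^{b_i}$. Updating one component at a time is expected to work well when the components are not too dependent. We would like to know how much dependence can be allowed before the cost of sampling grows faster with $d$ than it does for independent components.

Johnson, Jones and Neath (2013), hereafter JJN, measured dependence as follows. Write $x_{[k]}=(x_1,\dots,x_k)$ and $x^{[k+1]}=(x_{k+1},\dots,x_d)$. Their condition is that, for some $\varepsilon>0$,
$$\pi(x)\pi(y)\ \ge\ \varepsilon\,\pi(x_{[k]},y^{[k+1]})\,\pi(y_{[k]},x^{[k+1]})\qquad\text{for all }x,y\in\mathsf X,\ 1\le k<d. \tag{1}$$
Their Theorem 4 concerns a sweep of independence updates whose proposals satisfy $\prod_ip_i\ge\delta\pi$. Under (1), such a sweep dominates $\delta\varepsilon^{\lfloor d/2\rfloor}\varpi$. This gives uniform ergodicity. However, the bound deteriorates exponentially with $d$, so it cannot account for the advantage over full-dimensional updates that they observed.

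Condition (1) allows strong interactions of unbounded range and order.

**Example 1.** For every interval $J\subseteq\{1,\dots,d\}$ choose an arbitrary measurable set of patterns on $J$. Let $N(x)$ be the largest number of disjoint intervals on which $x$ shows a chosen pattern, and let $\pi(x)\propto e^{\beta N(x)}\prod_ih_i(x_i)$ for positive densities $h_i$. A cut destroys at most one of the intervals counted by $N$. Hence (1) holds with $\varepsilon=e^{-2|\beta|}$.

We prove that under (1) the variance and entropy inequalities of product measures remain true up to a factor depending only on $\varepsilon$.

The closest earlier results are of three kinds.

* In statistical mechanics, (1) says that the interaction energy across each cut is bounded. This is the idea behind Ruelle's (1968) uniqueness theorem. Canonical paths turn such a bound into a relaxation time of order $d$ sweeps; see Berger, Kenyon, Mossel and Peres (2005, Proposition 1.1) for Ising models of bounded cut-width.
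* Bounds uniform in $d$ are known in one dimension under quantitative locality assumptions. These include finite range (Holley and Stroock, 1989; Zegarliński, 1990), coupling estimates (Chazottes, Collet and Redig, 2008) and, for continuous spins, pair interactions decaying like $|i-j|^{-2-\alpha}$ (Menz and Nittka, 2014; Henderson and Menz, 2016).
* Approximate tensorization of entropy is known for weak interactions (Caputo, Menz and Tetali, 2015). It is also known for spectrally independent Markov fields with bounded degrees and marginals (Chen, Liu and Vigoda, 2021).

Section 2 fixes notation, Section 3 states the results and Section 4 gives two applications. The proofs are in the supplement that follows Section 5.

## 2. Component-Wise Updates

Let $x_{(i)}$ be $x$ with its $i$th component removed, and let $\pi_i$ be the marginal density of $x_i$. An update $P_i$ changes only $x_i$ and preserves $\pi(\cdot\mid x_{(i)})$. The Gibbs update $G_i$ draws from this conditional density. An independence update is a Metropolis–Hastings step whose proposal density $p_i$ does not depend on the state. As in JJN, we combine updates in three ways:

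* the random scan $P_{\rm RS}=\sum_ir_iP_i$, with selection probabilities $r_i\ge r_*>0$;
* a composition $P_C$ of $P_1,\dots,P_d$ in some order;
* a random sequence scan $P_{\rm RQ}$, which is a mixture of compositions.

For $F\ge0$ put $\operatorname{Ent}F=E(F\log F)-EF\log EF$. Define
$$\mathcal E(f)=\sum_iE\operatorname{Var}(f\mid x_{(i)}),\qquad \operatorname{Ent}_iF=E\operatorname{Ent}(F\mid x_{(i)}).$$
Applying (1) to the two spliced points reverses the inequality. Integrating over $y$ therefore gives
$$\varepsilon\ \le\ \frac{\pi(x)}{\pi(x_{[k]})\,\pi(x^{[k+1]})}\ \le\ \frac1\varepsilon, \tag{2}$$
where the denominator is a product of marginal densities.

## 3. Convergence Rates under Bounded Cross-Ratios

### 3.1 Tensorization of Variance and Entropy

**Theorem 1.** *For every $\varepsilon>0$ there is a finite $C(\varepsilon)$ with the following property. For every $d$ and every target satisfying (1),*
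$$\operatorname{Var}f\le C(\varepsilon)\,\mathcal E(f)\qquad\text{and}\qquad \operatorname{Ent}F\le C(\varepsilon)\sum_{i=1}^d\operatorname{Ent}_iF$$
*for all $f\in L^2(\varpi)$ and all $F\ge0$ with $F\log F$ integrable.*

For reversible updates, $\langle f,(I-P_{\rm RS})f\rangle=\sum_ir_i\langle f,(I-P_i)f\rangle$. This gives the following at once.

**Corollary 1.** *Assume (1). Suppose that, for every $i$ and $x_{(i)}$, the update $P_i$ is reversible for $\pi(\cdot\mid x_{(i)})$ and has right spectral gap at least $\delta$. Then $P_{\rm RS}$ has right spectral gap at least $\delta r_*/C(\varepsilon)$.*

### 3.2 Component-Wise Independence Samplers

**Theorem 2.** *Assume (1). Let each $P_i$ be a Gibbs update or an independence update with $p_i\ge\delta\pi_i$. There is a constant $C$, depending only on $\varepsilon$ and $\delta$, such that the following hold in total variation.*

*(a) For all $n$,*
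$$\sup_{x\in\mathsf X}\|P_{\rm RS}^n(x,\cdot)-\varpi\|\le \frac C{r_*}\,e^{-r_*n/C}.$$
*In particular, the uniform random scan mixes in $O(d\log d)$ updates.*

*(b) If $P$ is any $P_C$ or $P_{\rm RQ}$ and $0<u<1$, then $\sup_x\|P^n(x,\cdot)-\varpi\|\le u$ whenever $n\ge Cd^3\log(2d/u)$.*

The hypothesis $\prod_ip_i\ge\delta\pi$ of JJN implies $p_i\ge\delta\pi_i$ by integration, so Theorem 2 applies under their assumptions. The order in (a) cannot be improved. If the marginals have no atoms, the chain is singular to $\varpi$ until every component has been selected, and this takes about $d\log d$ steps.

The proof of Theorem 1 is an induction on the *level* of the target. Roughly, this is the typical size of the largest interaction across any cut. We divide the components into stretches that are just long enough to come close to the level of the whole target. Each stretch is handled by the induction hypothesis. On larger scales the maximum has little room to grow, which makes the remaining interactions small even after summation over all scales. This controls correlations with additive functions. Successive conditioning then extends the control to general functions.

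## 4. Examples

### 4.1 A Mixed Model with Shared Random Effects

Let the random effects $u_i$ be independent with positive densities $h_i$. Suppose that observation $j$ contributes a likelihood factor with values in $[a,1]$, where $a>0$, and that this factor depends on the effects indexed by a set $S_j$. Binary responses with a fixed misclassification rate are of this form.

Assume that each $i$ lies in $[\min S_j,\max S_j]$ for at most $k$ observations. The conditional law of the effects then satisfies (1) with $\varepsilon=a^{2k}$, and $h_i\ge a^k\pi_i$. So the uniform random scan with proposals $h_i$ mixes in $O(d\log d)$ updates, however large or spread out the sets $S_j$ are.

### 4.2 Spin Systems

Let $|x_i|\le1$ and $\pi(x)\propto\exp(\sum_{i<j}\beta_{ij}x_ix_j)\prod_ih_i(x_i)$. Put $B=\max_k\sum_{i\le k<j}|\beta_{ij}|$. Then (1) holds with $\varepsilon=e^{-4B}$, so the Gibbs sampler has a relaxation time of $O(1)$ sweeps for every fixed $B$, uniformly in the external fields. For Ising models at fixed temperature on graphs of bounded cut-width, this removes the factor $d$ from the canonical path bound.

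## 5. Concluding Remarks

For fixed $\varepsilon$ and $\delta$, the condition that JJN introduced to obtain uniform ergodicity makes the random scan converge at the same order as for independent components. Two limitations remain. The constant $C(\varepsilon)$ produced by our proof is very large, and we have not tracked it. Also, we do not know whether compositions mix in $O(\log d)$ sweeps under the assumptions of Theorem 2.

## Supplement: Proofs

We may assume $\varepsilon\le1/2$. In Sections A–F, constants $C$ and quantities $o_N(1)$ depend only on $\varepsilon$ and their subscripts.

### A. Systems

A *system* consists of at most $d$ ordered sites with finite alphabets, a strictly positive law $\mu$, and a function $Y_k$ for each site $k$. We require that $\varepsilon\le Y_k\le1/\varepsilon$ and that $Y_k\mu$ is a function of $x_{\le k}$ times a function of $x_{>k}$.

Two operations produce new systems. We may condition on some sites and restrict the remaining $Y_k$. We may also pass to the marginal $\mu_J$ on an interval $J$, with $Y_k^J=E[Y_k\mid x_J]$ for $k\in J$.

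The cross-ratios of a system lie in $[\varepsilon^4,\varepsilon^{-4}]$. With $A=\varepsilon^{-12}$, it follows that for every interval $J$
$$A^{-1}\,\mu_J\otimes\mu_{J^c}\le\mu\le A\,\mu_J\otimes\mu_{J^c}. \tag{3}$$
Let $v_J(f)=E\operatorname{Var}(f\mid x_{J^c})$ and $\mathcal E_J=\sum_{i\in J}v_i$. Let $\tau(\mu)$ be the least $\tau\ge1$ with $\operatorname{Var}\le\tau\mathcal E$. Each $v_J(f)$ is a minimal mean squared error, so it changes by at most a factor $A$ when the measure does (Holley and Stroock, 1987). Together with tensorization for products, this gives
$$v_J(f)\le A^2\tau(\mu_J)\,\mathcal E_J(f),\qquad \tau(\mu)\le A^{2N}\max_j\tau(\mu_{J_j}) \tag{4}$$
for any partition into intervals $J_1,\dots,J_N$. In particular $\tau(\mu)\le A^{2d}$.

**Lemma 1.** *Fix $1<q<\infty$, and let $W_1,\dots,W_N$ be disjoint intervals. If $\xi_j$ depends only on $x_{W_j}$, then*
$$\Big\|\frac1N\sum_j(\xi_j-E\xi_j)\Big\|_q\le o_N(1)\Big(\frac1N\sum_j\|\xi_j\|_q^q\Big)^{1/q}.$$
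*Also $\min_j\|E[\xi\mid x_{W_j}]-E\xi\|_q\le o_N(1)\|\xi\|_q$ for every $\xi$.*

*Proof.* By (3), correlations across a cut are at most $1-1/A$. Bisection gives $\operatorname{Var}\sum\xi_j\le(2-1/A)^{\lceil\log_2N\rceil}\sum\operatorname{Var}\xi_j$, which is the first claim for $q=2$. The operator has norm at most 2 for $q=1$ and $q=\infty$, so the Riesz–Thorin theorem gives the other $q$. The second claim follows by taking adjoints. ∎

### B. Strengthening a Weak Poincaré Inequality

**Proposition 1.** *There is $\delta_0\in(0,1)$, depending only on $\varepsilon$, such that the following hold for every system and every $\tau_1\ge1$.*

*(a) If every interval marginal satisfies $\operatorname{Var}f\le\tau_1\mathcal E(f)+\delta_0(\max f-\min f)^2$ for all $f$, then $\tau(\mu)\le C\tau_1$.*

*(b) If $\tau(\mu_J)\le\tau_1$ for every interval $J$, then $\operatorname{Ent}f^2\le\sum_i\operatorname{Ent}_if^2+C\tau_1\mathcal E(f)$ for all $f\ge0$.*

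Both parts are proved by induction on an interval $J$. Let $\rho$ be any conditional law of $x_J$ given $x_{J^c}$. In this section, $E$, norms and quantiles refer to $\mu_J$, while $\operatorname{Var}$, $v_i$, $\operatorname{Ent}$ and $\operatorname{Ent}_i$ refer to $\rho$.

Let $\mathcal E^\circ$ be the sum of the $v_i$, $i\in J$, with the last term multiplied by $1/2$, or by $1/4$ if $J$ is a single site. This form is superadditive on nondecreasing functions of a common function.

Fix a small $\sigma>0$. Let $t_+(f)$ be the least $t$ with $\mu(f>t)\le\sigma$, and let $t_-(f)=-t_+(-f)$. Define
$$S(f)=E(f-t_+)_++E(t_--f)_+ .$$
For $f\ge0$ not identically zero, define
$$t(f)=\max(t_+,\|f\|_2),\qquad \Psi(f)=\|(f-t(f))_+\|_2^4/t(f)^2 .$$

Consider a cut $J=L\cup R$ and a functional $G$. Evaluate $G$ on the section $f(\cdot,x_R)$, using the interval $L$ and the law $\rho(\cdot\mid x_R)$, and average over $x_R$ under $\rho$. Adding the same expression with $L$ and $R$ exchanged gives a number $\langle G\rangle(f)$. Always $\langle\mathcal E^\circ\rangle\le\mathcal E^\circ$.

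**Lemma 2.** *There is $\kappa>0$, depending only on $\varepsilon$, such that the following holds for all sufficiently small $\sigma$. Let $J$ have at least two sites. Let $f=t+h$, where $t>0$, $h\ge0$ and $\mu(h>0)\le\sigma$. Put $s=Eh$ and $\theta=\|h\|_2^2/t$. For each cut there is $\Delta\ge0$ with*
$$\operatorname{Var}f\le\langle\operatorname{Var}\rangle(f)+Cs^2-\Delta/C, \tag{5}$$
$$\langle S^2\rangle(f)\le(1+\kappa/4)s^2+C\sqrt\sigma\,\Delta, \tag{6}$$
$$\langle\Psi\rangle(f)\le(1+\kappa/4)\theta^2+C\Delta. \tag{7}$$
*For some cut, either $1+\kappa/4$ can be replaced by $1-\kappa$ in (6), or $\langle\mathcal E^\circ\rangle(f)\le\mathcal E^\circ(f)-s^2/C$. The same alternative holds for (7), at a possibly different cut, with $\|h\|_2^2$ in place of $s^2$.*

*Proof.* Let $h_L=E[h\mid x_L]$, $h_R=E[h\mid x_R]$, $r=h-h_L-h_R$ and $\Delta=\|r\|_2^2$. Define $h_L',h_R',r'$ in the same way under $\rho$. Expanding squares gives
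$$\langle\operatorname{Var}\rangle(h)=\rho(h^2)+\rho(r'^2)-2\rho(h_L'h_R').$$
By (3), $\rho(h'_Lh'_R)\le Cs^2$. Also $h_L=h_L'+E[h_R'\mid x_L]+E[r'\mid x_L]$, and the middle term lies in $[0,Cs]$. The same holds for $h_R$, so $\|r\|_2\le C(\|r'\|_2+s)$. This proves (5).

A section has the form $g=c+h_L+\tilde r$, where $c$ is constant and $\tilde r=r(\cdot,x_R)$. The events $\{g\le t_+(g)\}$ and $\{g\ge t_-(g)\}$ have probability at least $1/2$. Hence
$$c-t_+(g)\le2\|\tilde r\|_2,\qquad t_-(g)-c\le2s+2\|\tilde r\|_2.$$
Let $[\xi]=\sup\{E|\xi|e:0\le e\le1,\ Ee\le\sigma\}$, and note that $[\xi]\le\sqrt\sigma\|\xi\|_2$. We obtain
$$S(g)\le[h_L]+2\sigma s+6\sqrt\sigma\|\tilde r\|_2. \tag{8}$$
Since $t(g)\ge t$, we also have $\Psi(g)\le\min(y^4/t^2,y^2)$ with $y=\|h_L\|_2+3\|\tilde r\|_2$. So for every $\eta>0$,
$$\Psi(g)\le(1+\eta)\|h_L\|_2^4/t^2+C_\eta\|\tilde r\|_2^2. \tag{9}$$

Take optimal weights $e_L(x_L)$ and $e_R(x_R)$ for $[h_L]$ and $[h_R]$. Use $e_L+e_R\le1+e_Le_R$ and expand $h=h_L+h_R+r$ in $E(he_Le_R)$. This gives the first inequality below, and the second follows from $\Delta\ge0$ and $s^2\le\sigma\|h\|_2^2$:
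$$[h_L]+[h_R]\le s+2A\sigma s+\sqrt{\sigma\Delta},\qquad \|h_L\|_2^2+\|h_R\|_2^2\le(1+2A\sigma)\|h\|_2^2. \tag{10}$$
Put $\kappa_0=1/(4A^2)$ and $\kappa=\kappa_0^2/2$. Then (8)–(10), with $\eta$ and $\sigma$ small, give (6) and (7).

For the last assertions, assume $h\ne0$ and let $h_k=E[h\mid x_{\le k}]$. The function $\hat h=\rho[h\mid x_{J\setminus k}]$ is nonnegative and does not depend on $x_k$. By (3), $E[\hat h\mid x_{\le k}]\le A^2E[\hat h\mid x_{<k}]$. Thus, for either norm $|\cdot|=[\cdot]$ or $\|\cdot\|_2$,
$$|h_k|\le A^2|h_{k-1}|+Cv_k(h)^{1/2}.$$
As sites are revealed, $|h_k|/|h|$ rises from at most $\sqrt\sigma$ to 1; here $[h]=s$. Take the first $k$ at which it reaches $\kappa_0$.

If the ratio is at most $1/2$, cut after $k$. Then (8)–(10) give the factor $1-\kappa$ in (6) for the first norm, and in (7) for the second. Otherwise $v_k(h)\ge|h|^2/C$. Cutting after $k$, or before $k$ if it is the last site, then lowers $\mathcal E^\circ$ by at least $v_k(h)/4$. ∎

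*Proof of Proposition 1(a).* We show by induction on $J$ that
$$\operatorname{Var}f\le K\mathcal E^\circ(f)+\Gamma S(f)^2. \tag{11}$$
We choose $\Gamma$ large, then $\sigma$ small, then $\delta_0=\sigma/4$, and finally $K/\tau_1$ large. A single site is trivial.

Write $f=f_0+h^+-h^-$, where $f_0$ is $f$ clipped to $[t_-,t_+]$. Put $w=t_+-t_-$ and $s_\pm=Eh^\pm$. Then
$$\operatorname{Var}f\le\operatorname{Var}h^++\operatorname{Var}h^-+2w^2+C(s_+^2+s_-^2).$$
Under $\mu_J$, the function $f_0$ takes each of its extreme values with probability at least $\sigma$, so its variance is at least $\sigma w^2/2$. The hypothesis therefore gives $2w^2\le K\mathcal E^\circ(f_0)$.

Apply Lemma 2 to each of $h^\pm$, with the cut selected for (6), and apply (11) to the sections. The terms in $\Delta$ have a negative total coefficient. In both alternatives,
$$\operatorname{Var}h^\pm\le K\mathcal E^\circ(h^\pm)+((1-\kappa)\Gamma+C)s_\pm^2.$$
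Adding these bounds proves (11).

Finally take $J$ to be the whole system. The argument for (8) gives $S(f)^2\le36\sigma\operatorname{Var}f$, so $\tau(\mu)\le2K$. ∎

*Proof of Proposition 1(b).* Let $H(f)=\operatorname{Ent}f^2-\sum_i\operatorname{Ent}_if^2+\Lambda\operatorname{Var}f$. We show by induction that
$$H(f)\le K\mathcal E^\circ(f)+\Gamma_1S(f)^2+\Gamma_2\Psi(f). \tag{12}$$
The constants $\Gamma_2,\Lambda,\Gamma_1,1/\sigma,K/\tau_1$ are chosen large in this order. A single site is again trivial.

Let $t=t(f)$, $l=f\wedge t$, $h=(f-t)_+$ and $\tilde f=t+h$, with $s$ and $\theta$ as in Lemma 2. If $t=t_+$, then $\mu(l=t)\ge\sigma$. If $t=\|f\|_2$, then $t-El\le s+\|f-Ef\|_2^2/t$. In both cases
$$w:=\|t-l\|_2\le C\big\{(\operatorname{Var}l/\sigma)^{1/2}+s+\theta\big\}.$$

Let $D(a,c)=a\log(a/c)-a+c=\int_c^a(a-u)\,du/u$, so that $\operatorname{Ent}F=\inf_c\rho D(F,c)$. Since $D(a\vee t^2,c\vee t^2)\le D(a,c)$, we have $\operatorname{Ent}_i\tilde f^2\le\operatorname{Ent}_if^2$. Taking $c=\rho\tilde f^2\le t^2+Ct(s+\theta)$ gives
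$$\operatorname{Ent}f^2-\operatorname{Ent}\tilde f^2\le\rho D(l^2,t^2)+\rho(t^2-l^2)\log(c/t^2)\le Cw^2+Cw(s+\theta).$$
Moreover $\operatorname{Var}f\le\operatorname{Var}h+\operatorname{Var}l+Cws$. Since $\operatorname{Var}l\le C\tau_1\mathcal E^\circ(l)$, it follows that
$$H(f)\le H(\tilde f)+K\mathcal E^\circ(l)+C\Lambda^2s^2+C\theta^2.$$

Next we use a two-block estimate in the style of Cesi (2001). Let $\rho F=1$, with conditional means $F_L$ and $F_R$ under $\rho$. Then
$$\operatorname{Ent}F-\langle\operatorname{Ent}\rangle(F)=\rho\Big(F\log\frac{F_LF_R}F\Big)\le\rho(F_LF_R)-1\le A(\rho|F-1|)^2.$$
For $\tilde f^2$, rescaling bounds this difference by $C(s^2+\theta^2)$. By (5) and the induction hypothesis,
$$H(f)\le K\mathcal E^\circ(l)+\langle K\mathcal E^\circ+\Gamma_1S^2+\Gamma_2\Psi\rangle(\tilde f)+C\Lambda^2s^2+C\theta^2-\Lambda\Delta/C.$$

Let $m=\max(\Gamma_1s^2,\Gamma_2\theta^2)$, and use the cut that Lemma 2 provides for the larger of these two terms. The terms in $\Delta$ have a negative total coefficient. The two factors $1+\kappa/4$ cost at most $\kappa m/2$, and $C\Lambda^2s^2+C\theta^2\le\kappa m/2$. Either alternative in Lemma 2 saves at least $\kappa m$. As $s\le S(f)$ and $\theta^2=\Psi(f)$, this proves (12).

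On the whole system $S(f)^2+\Psi(f)\le C\operatorname{Var}f\le C\tau_1\mathcal E(f)$, which finishes the proof. ∎

### C. Levels

Set $p=12$. Fix $1<K_1<K_2<K_3$ with $K_2^{-p}=0.9$ and $(K_2/K_3)^p=\delta_0$. Define
$$\Phi_i(\xi)=\min_{z\in\mathbb R}\{z+K_i\|(\xi-z)_+\|_p\}.$$
These are the higher moment risk measures of Krokhmal (2007). They are monotone, do not increase under conditional expectation, and satisfy $E\xi\le\Phi_1\le\Phi_2\le\Phi_3\le\max\xi$.

Put $M_J=\max_{k\in J}Y_k^J$, and write $M$ when $J$ is the whole system. For $W\subseteq J$ we have $M_W\le E[M_J\mid x_W]$, so $\Phi_i(M_J)$ increases with $J$. The next lemma uses no other property of the family $(M_J)$. The idea that a maximum with little room to grow must be concentrated is due to Dekking and Host (1991).

**Lemma 3.** *(a) If $\Phi_2(\xi)\le z\le\Phi_1(\xi)+\Delta$, then $\|(\xi-z)_+\|_p\le C\Delta$ and $\mu(\xi\ge z-C\Delta)\ge0.9$.*

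*(b) There is $N_0=N_0(\varepsilon)$ such that, among any $N_0$ disjoint subintervals of $J$, some $W$ has $\Phi_3(M_W)\le\Phi_1(M_J)$.*

*Proof.* (a) Let $z_0$ attain $\Phi_2(\xi)$ and put $y=\|(\xi-z_0)_+\|_p$. Then $(K_2-K_1)y\le\Delta$ and $z_0\le z\le z_0+K_2y+\Delta$. Lowering $z_0$ by a small $u$ raises $y$ by at most $u\,\mu(\xi\ge z_0)^{1/p}$. Minimality thus forces $\mu(\xi\ge z_0)\ge K_2^{-p}$.

(b) Let $z$ attain $\Phi_1(M_J)$ and put $\xi=(M_J-z)_+$. Then
$$\Phi_3(M_W)\le z+E\xi+K_3\|E[\xi\mid x_W]-E\xi\|_p.$$
By Lemma 1, for some $W$ this is at most $z+K_1\|\xi\|_p$. ∎

Let $T_i(\lambda)$ be the supremum of $\tau(\mu)$ over systems with $\Phi_i(M)\le\lambda$, or 1 if there are none. Then
$$T_3(\lambda)\le T_2(\lambda)\le T_1(\lambda)\le CT_3(\lambda). \tag{13}$$
For the last inequality, take a system with $\Phi_1(M)\le\lambda$. Starting from the left, repeatedly cut off a shortest interval with $\Phi_3(M_W)>\lambda$. By Lemma 3(b) this happens fewer than $N_0$ times. Separate the last site from each such interval and apply (4).

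### D. Averaged Cuts

Place the sites, in order, at distinct points of $[0,1)$. A half-open real interval now also stands for the sites it contains, and $NI$ is the concentric dilate of $I$. For a nonnegative function $a$ on the dyadic intervals of $\mathbb R$, define the Carleson norm
$$\|a\|_*=\sup_{I_0}\frac1{|I_0|}\sum_{I\subseteq I_0}a(I)|I|.$$
Let $a^{[N]}(I)$ be the maximum of $a(I')$ over dyadic $I'\subseteq NI$ with $|I'|\ge|I|/N$. Let $\bar a_t(I)$ be the mean of $a$ over the $2^t$ descendants of $I$ at depth $t$. Then $\|a^{[N]}\|_*\le C_N\|a\|_*$ and $\|\bar a_t\|_*\le\|a\|_*$.

Let $\beta$ be an increasing function of intervals whose range has length at most $b$. Set
$$\operatorname{osc}_N\beta(I)=\beta(NI)-\inf\{\beta(W):W\subseteq NI,\ |W|\ge|I|/N\}.$$
Then
$$\|\operatorname{osc}_N\beta\|_*\le C_Nb. \tag{14}$$
By the bound on $a^{[N]}$, it suffices to check this for $a(I)=\beta(NI)-\beta(I)$. For $u$ in the middle half of $I$, this is at most the increment of $\beta([u-y,u+y))$ between $y=|I|/4$ and $y=N|I|$. Summed over dyadic lengths, these increments total at most $C_Nb$. Integration over $u$ gives (14).

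For $W\subseteq J$, let $J^-$ and $J^+$ be the parts of $J$ to the left and right of $W$. Define
$$V(W,J)=\frac{\mu_{J^-\cup W}\,\mu_{W\cup J^+}}{\mu_J\,\mu_W},\qquad m_q(W,J)=\|V(W,J)-1\|_q,\qquad m_q(I)=m_q(I,9I).$$
These quantities measure the failure of the Markov property across $W$.

Suppose $A^{-2}\le U(x_J)\le A^2$ and that, for each fixed $x_W$, the function $U\mu_J$ factorizes between $J^-$ and $J^+$. Then
$$V(W,J)=\frac{U\,E[U\mid x_W]}{E[U\mid x_{J^-\cup W}]\,E[U\mid x_{W\cup J^+}]}.$$
Hence, for $q\ge1$ and any event $G$ determined by $x_W$,
$$\|(V(W,J)-1)1_G\|_q\le C\|(U-1)1_G\|_q. \tag{15}$$
Taking $U=E[V(W,J)\mid x_{J'}]$ shows that $m_q(W',J')\le Cm_q(W,J)$ whenever $W\subseteq W'\subseteq J'\subseteq J$. We also have
$$m_q(W,J)\le C_N\,m_q^{[4N]}(I)\qquad\text{if }J\subseteq NI\text{ and }|W|\ge|I|/N. \tag{16}$$
Indeed, $\log V(W,J)$ is an additive function of the rectangle $J^-\times J^+$. Divide this rectangle into at most $C_N$ rectangles with sides at most $|W|/4$. The gap between the two sides of each contains a dyadic $I'$ of more than a quarter of its length. The interval $9I'$ then covers both sides, and the preceding monotonicity applies.

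For $s\in J$, let $Z_s^J=\mu_{J\cap(-\infty,s)}\,\mu_{J\cap[s,\infty)}/\mu_J$. This is the density produced by cutting at $s$. It lies in $[1/A,A]$ and equals $E[Z_s^{\mathbb R}\mid x_J]$.

**Lemma 4.** $\|m_p\|_*\le C$.

*Proof.* Put $M_J^\pm=\max_{s\in J}(\pm Z_s^J)$, $\beta_i^\pm(J)=\Phi_i(M_J^\pm)$ and
$$\ell(I)=\sum_\pm\{\beta_1^\pm(9I)-EM^\pm_{9I}\},\qquad a=m_p+\ell.$$
The function $a$ is bounded and vanishes when $9I$ contains at most one site, so $\|a\|_*<\infty$.

Fix $I$ and let $J=9I$. Divide $I$ into $N$ equal dyadic intervals $W_j$, where $N$ is large. For large $t$, the middle half of each $W_j$ contains at least $2^t/(40N)$ disjoint *candidates* $9I'$, with $I'$ dyadic of length $2^{-t}|I|$.

*Step 1: slow variation.* Write $J=[u,v)$ and $W_j=[u',v')$. Up to a factor not depending on $s$,
$$U_s:=\frac{Z_s^J}{Z_s^{W_j}}\quad\text{equals}\quad\frac{\mu_{[u,s)}}{\mu_{[u',s)}}\cdot\frac{\mu_{[s,v)}}{\mu_{[s,v')}}.$$
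Call the first ratio on the right $\alpha_s$, and let $s_0=u'+|W_j|/4$. For $s\ge s_0$,
$$\alpha_{s_0}/\alpha_s=E\big[V([u',s_0),J)\mid x_{[u,s)}\big].$$
This is a martingale in $s$, bounded away from zero and infinity.

The increments $d_k$ of a martingale closed by $\xi$ satisfy $\sum\|d_k\|_p^p\le2^p\|\xi\|_p^p$, by interpolation between $p=2$ and $p=\infty$. With Doob's inequality, the sum over candidates $Q$ of $\|\max_Q\log\alpha-\min_Q\log\alpha\|_p^p$ is at most $Cm_p([u',s_0),J)^p$. The second ratio is treated symmetrically.

By (16) and Markov's inequality, we can therefore choose a candidate $Q_j=9I_j'$ such that the oscillation $\omega_j$ of $\log U_s$ over $Q_j$ satisfies
$$\|\omega_j\|_p\le C_N2^{-t/p}a^{[16N]}(I),\qquad\text{and also}\qquad \ell(I_j')\le CN\bar a_t(I).$$

*Step 2: concentration.* Let $z^\pm=\beta_2^\pm(J)$. Let $\Delta=\Delta(I)$ be the sum of $\operatorname{osc}_{N_1}\beta_i^\pm(I)$ over both signs and $i=1,2$, where $N_1=\max(9,2^t,N_0)$. Lemma 3(b) gives $W\subseteq J$ of length $|J|/N_0$ with $\beta_2^\pm(W)\le\beta_1^\pm(J)$. Consequently $z^\pm\le\beta_1^\pm(Q_j)+\Delta$.

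Let $F_j^\pm=\max_{s\in Q_j}(\pm Z_s^{W_j})$. We have $M^\pm_{Q_j}\le E[F_j^\pm\mid x_{Q_j}]$ and $F_j^\pm\le E[M_J^\pm\mid x_{W_j}]$. So Lemma 3(a) applies to both $F_j^\pm$ and $M_J^\pm$. With the constant from that lemma, put
$$\xi=\sum_\pm(M_J^\pm-z^\pm)_+,\qquad \chi_j=\sum_\pm(z^\pm-C\Delta-F_j^\pm)_+.$$
Then $\|\xi\|_p\le C\Delta$, $\mu(\chi_j=0)\ge0.8$ and $E\chi_j\le\ell(I'_j)+C\Delta$.

Let $\chi=\min_j\chi_j$, so that $\chi^p\le\prod_{j\le p}\chi_j\prod_{j>p}1\{\chi_j>0\}$. Each $\chi_j$ depends only on $x_{W_j}$. Successive conditioning and (3) give
$$\|\chi\|_p\le C(1-0.8/A)^{N/p-1}\{N\bar a_t(I)+\Delta\}.$$

*Step 3: selecting a cut.* As functions of $x_I$, choose $j$ attaining $\chi$ and $s^\pm\in Q_j$ attaining $F_j^\pm$. Both $U_{s^+}-1$ and $1-U_{s^-}$ are at most $C(\xi+\Delta+\chi)$. Their logarithms $\log U_{s^\pm}$ differ by at most $\omega_j$, so
$$|U_{s^\pm}-1|\le C\Omega,\qquad \Omega=\xi+\Delta+\chi+\sum_j\omega_j.$$
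Now (15), with $U=U_{s^+}$, gives $m_p(I)\le C\|\Omega\|_p$. Also $M_J^\pm\ge\pm Z^J_{s^\pm}\ge z^\pm-C\Omega$, so $\ell(I)\le C\|\Omega\|_1$. By (14),
$$\|a\|_*\le C_{N,t}+\{CN(1-0.8/A)^{N/p-1}+C_N2^{-t/p}\}\|a\|_*.$$
Choose $N$ and then $t$ so that the braces are at most $1/2$. ∎

Let $\zeta(I)$ be the minimum of $\|\int Z_s^{15I}q(ds)-1\|_6$ over probability measures $q$ on $I$, and let $q_I$ attain it. When $\zeta(I)$ is small, a random cut with law $q_I$ nearly preserves $\mu_{15I}$.

**Proposition 2.** *For each $\gamma>0$ there are $c>0$ and an integer $L$, depending only on $\varepsilon$ and $\gamma$, with the following property. Suppose $\Phi_2(M)\le\lambda$. Call $I$ rich if every interval $W\subseteq LI\cap[0,1)$ with $|W|\ge|I|/L$ contains a site and has $\Phi_1(M_W)>\lambda-c$. Then $\|\zeta1_{\rm rich}\|_*\le\gamma$.*

*Proof.* Among the descendants $I'$ of $I$ at depth $t$, choose at least $2^t/30$ with disjoint $15I'$ and with $\zeta(I')\le2\bar\zeta_t(I)$. If $15I=[u,v)$, $15I'=[u',v')$ and $s\in I'$, then
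$$Z_s^{15I}/Z_s^{15I'}=V([u',s),[u,v))\;V([s,v'),[u',v)).$$
Average the chosen measures $q_{I'}$, and apply (16) and Lemma 1. For some $N_t$ this gives
$$\zeta\le C_t\,m_6^{[N_t]}+o_t(1)\,\bar\zeta_t. \tag{17}$$
As before $\|\zeta\|_*<\infty$, so Lemma 4 yields $\|\zeta\|_*\le C$.

Now let $I$ be rich, and let $I'$ be an interval occurring in $m_6^{[N_t]}(I)$. If $I'\not\subseteq[0,1)$, then $m_1(I')=0$. Otherwise divide $I'$ into $N\ge\max(9,N_0)$ equal intervals $W_j$, take $L\ge NN_t$, and put $J=9I'$.

Let $\beta_i(W)=\max(\Phi_i(M_W),\lambda-c)$ for $i=1,2$, with value $\lambda-c$ when $W$ has no sites. Put $\Delta=\operatorname{osc}_N\beta_1+\operatorname{osc}_N\beta_2$. Then $\|\Delta\|_*\le C_Nc$ by (14).

As in Step 2, Lemma 3 applies with $z=\beta_2(J)$. It gives $E(M_J-z)_+\le C\Delta(I')$. It also shows that each event $G_j=\{M_{W_j}\ge z-C\Delta(I')\}$ has probability at least $0.9$.

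Let $k=k(x_{W_j})$ attain $M_{W_j}$, and put $U_j=Y_k^J/Y_k^{W_j}$. Since $E[U_j\mid x_{W_j}]=1$,
$$E|U_j-1|1_{G_j}=2E(U_j-1)_+1_{G_j}\le C\Delta(I').$$
Apply (15) on $G=\bigcup G_j$, using $U_j$ for the first $j$ such that $G_j$ occurs, and $U_1$ off $G$. On $G^c$ use the Cauchy–Schwarz inequality. We get
$$m_1(I')\le CN\Delta(I')+(1-0.9/A)^{N/2}m_p(I').$$
Interpolation gives $m_6\le\eta\,m_p+C_\eta m_1$ for every $\eta>0$. By (17) and Lemma 4,
$$\|\zeta1_{\rm rich}\|_*\le o_t(1)+C_t\big\{\eta+C_\eta(o_N(1)+C_Nc)\big\}.$$
Choose $t,\eta,N,c$ in this order. ∎

**Lemma 5.** *Choose independent random cut points in disjoint real intervals. Let $\nu$ be the average of the product of the marginals of $\mu$ on the resulting pieces, and let $D=\nu/\mu$. There is $c_0>0$, depending only on $\varepsilon$, such that $\|D-1\|_1\le c_0$ implies $\|D\|_2\le3$.*

*Proof.* Adding or removing one cut changes the measure by at most a factor $A$. Insert a cut at a given point $s$, and delete the random cut whose interval contains $s$, if there is one. The result is a product across $s$, so $\nu$ has cross-ratios bounded by $C$.

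Put $D_J=\nu_J/\mu_J$. Then $D_{J\cup J'}\le CD_JD_{J'}$ for adjacent intervals, and $D_J=1$ for a single site. Number the sites $1,\dots,n$ and let $\Lambda=\max_aED_{(a,n]}^2$.

For fixed $a$, let $k$ be the first site with $D_{(a,k]}>2$. The event that $k$ exists is at least twice as likely under $\nu$ as under $\mu$, so its $\mu$-probability is at most $c_0$. On this event $D_{(a,n]}\le CD_{(k,n]}$. Conditioning on the value of $k$ and using (3), we find $\Lambda\le4+Cc_0\Lambda$. ∎

### E. Correlation with Additive Functions

**Proposition 3.** *For each sufficiently small $\gamma>0$ there is $c=c(\varepsilon,\gamma)>0$ with the following property. Every system with $\Phi_2(M)\le\lambda$ has a partition into intervals $b$ such that, for all $f$,*
$$\sum_b\operatorname{Var}E[f\mid x_b]\le\{C_\gamma T_2(\lambda-c)+C\gamma\,T_2(\lambda)\}\,\mathcal E(f).$$

*Proof.* Take $c$ and $L$ from Proposition 2. Starting from the left, repeatedly cut off a shortest interval with $\Phi_1(M_W)>\lambda-c$, and call it a *cell*. By (4) and (13), each cell and the leftover interval have $\tau\le CT_2(\lambda-c)$.

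If there are fewer than $2L^2$ cells, the trivial partition suffices by (4). Otherwise merge the leftover into the last cell, and group consecutive cells into *blocks* $b$ of between $2L^2$ and $4L^2$ cells.

*Step 1: reduction.* Let $\eta\ge1$ be the least constant with $\|\sum g_b\|_2^2\le\eta\sum\|g_b\|_2^2$ for all centered functions $g_b(x_b)$. Given $f$, suppose that nonnegative numbers $e_b$ satisfy $v_J(f)\le\sum_{b\text{ meets }J}e_b$ for all intervals $J$. Suppose that nonnegative numbers $e_b'$ do the same for all $J$ meeting at most 1002 blocks. We will show that $g=\sum g_b$ satisfies
$$|E(fg)|\le C\Big(\sum\|g_b\|_2^2\Big)^{1/2}\Big\{\Big(\sum e_b'\Big)^{1/2}+\Big(\gamma\eta\sum e_b\Big)^{1/2}\Big\}. \tag{18}$$

For $f=g$ we may take $e_b=\eta\|g_b\|_2^2$ and $e_b'=1002\|g_b\|_2^2$. Then (18) gives $\eta\le C+C\sqrt\gamma\,\eta$, so $\eta\le C$. For general $f$, (4) allows $e_b=CT_2(\lambda)\mathcal E_b(f)$ and $e'_b=C_\gamma T_2(\lambda-c)\mathcal E_b(f)$. Taking $g_b=E[f\mid x_b]-Ef$ then proves the proposition. It remains to prove (18).

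*Step 2: a tree adapted to $g$.* Put $w_b=\sum_{b'}(1+10^{-4})^{-|b-b'|}\|g_{b'}\|_2^2$, where the blocks are numbered consecutively. Scale $g$ so that $\sum w_b=1$. Then $\|g_b\|_2^2\le w_b$ and $\sum\|g_b\|_2^2\ge1/C$.

Lay the blocks along $[0,1)$ with lengths $w_b$. Divide each block equally among its cells, and place each site inside its cell. Two blocks meeting an interval of length $y$ satisfy
$$|w_b-w_{b'}|\le10^{-4}\{y+\min(w_b,w_{b'})\}. \tag{19}$$
Build a finite dyadic tree $\mathcal T$ with root $[0,1)$ by halving each node $I$ that meets a block of length at most $|I|/100$. If the root is not halved, there are fewer than 100 blocks and (18) is immediate. Otherwise (19) has three consequences.

* For $I\in\mathcal T$, the blocks meeting $11I$ have length at most $|I|/25$.
* For a leaf $I$, these blocks have length at least $|I|/200$. So $5I$ meets at most 1002 blocks, and each block meets $5I$ for at most $C$ leaves.
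* Let $I^\pm$ be the translates of $I\in\mathcal T$ by $\pm2|I|$. Cells meeting $LI^\pm$ have length at most $|I|/(2L)$, so $I^\pm$ are rich.

Thus $a(I)=\zeta(I^-)+\zeta(I^+)$, extended by zero off $\mathcal T$, has $\|a\|_*\le C\gamma$.

Write $b\in I$ when $I$ contains the left endpoint of $b$. Then $b\subseteq3I$ and $\sum_{b\in I}w_b\le2|I|$. Let $g_{b,I}$ be the centered version of $g_b1\{g_b^2\le|I|/\gamma\}$, and let $g_I=\sum_{b\in I}g_{b,I}$. We have
$$\|g_I\|_2\le(2\eta|I|)^{1/2},\qquad \|g_I\|_3\le C(\eta|I|/\gamma)^{1/2}. \tag{20}$$
To see the second bound, split the sum $g_I$ along the subtree below $I$. By (3), the cross terms at a node $I'$ add at most $C(\eta|I'|)^{3/2}$ to the third absolute moment. A leaf $I'$ has at most 101 blocks and contributes at most $C(|I|/\gamma)^{1/2}|I'|$. Summing gives (20).

*Step 3: separating a node from its surroundings.* For $I$ and each of its ancestors, choose independent cuts in the two translates, with their laws $q$. These translates are pairwise disjoint and avoid $3I$. Let $\nu_I=D_I\mu$ be the resulting measure, as in Lemma 5. At the root, $\nu_I=\mu$.

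Let $P$ be the parent of $I$. Given the cuts that define $\nu_P$, the piece $J$ containing $P$ satisfies $5I\subseteq3P\subseteq J\subseteq5P\subseteq15I^\pm$. It has law $\mu_J$ and is independent of the rest. Passing from $\nu_P$ to $\nu_I$ multiplies this law by
$$Z=\iint Z_{s'}^J\,Z_s^{J\cap(-\infty,s')}\,q_{I^-}(ds)\,q_{I^+}(ds'),$$
and preserves the marginal on $3I$. Since conditional expectation contracts $L^6$, we have $\|Z-1\|_6\le Ca(I)$. In particular $\|D_I-D_P\|_1\le Ca(I)$.

Let $\mathcal T'$ consist of the nodes for which the sum of $a$ along the path from the root is at most $c_0/C$. By Lemma 5, $\|D_I\|_2\le3$ on $\mathcal T'$. Let $\mathcal S$ consist of the nodes outside $\mathcal T'$ whose parent is in $\mathcal T'$. These nodes are disjoint, and by Markov's inequality their total length is at most $C\gamma$.

For $P\in\mathcal T'$, put $f^P=f-E[f\mid x_{(5P)^c}]$. Let $\psi(x_J)$ be centered with $\|\psi\|_2\le y$; it may depend on the two cuts of $P$. We claim that
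$$|\nu_P(\psi f)|=|\nu_P(\psi f^P)|\le Cy\,v_{5P}(f)^{1/2}. \tag{21}$$
By the Cauchy–Schwarz inequality and (3), the integral over $x_J$ is at most $Cy\,E[(f^P)^2\mid x_{J^c}]^{1/2}$. Given the two cuts of $P$, the law is at most $A^4\nu_P$. The bound $\|D_P\|_2\le3$ now gives (21).

*Step 4: telescoping.* Put $h_I=\sum_{b\in I}(g_{b,P}-g_{b,I})$. At the root, put $h_I=g-g_I$ and $P=I$. For each internal node $P\in\mathcal T'$,
$$\nu_P(g_Pf)=\sum_{I\text{ child of }P}\{\nu_P(h_If)+\nu_P(g_If)\}.$$
Descending the tree, we obtain
$$E(fg)=\sum_{I\in\mathcal T'\cup\mathcal S}\nu_P(h_If)+\sum_{I\in\mathcal T'}(\nu_P-\nu_I)(g_If)+\sum_{I\in\mathcal S}\nu_P(g_If)+\sum_{\substack{I\in\mathcal T'\\ I\text{ a leaf of }\mathcal T}}\nu_I(g_If).$$
We bound the four sums from right to left, writing $v_J=v_J(f)$.

For a leaf, $\|g_I\|_2\le C|I|^{1/2}$. By (21) with $P=I$, the fourth sum is at most $C(\sum e_b')^{1/2}$.

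By (20) and (21), a term of the third sum is at most $C(\eta|I|v_{5P})^{1/2}$.

For a term of the second sum, apply (21) to $\psi=g_I(1-Z)$. Hölder's inequality and (20) give the bound $C\gamma^{-1/2}a(I)(\eta|I|v_{5P})^{1/2}$.

In the first sum, the part of $h_I$ belonging to $b$ is the centered version of $g_b1_{B(b,I)}$. Here the events $B(b,I)$ depend on $x_b$ and are disjoint as $I$ varies. Write $f^P=f^b+E[f^P\mid x_{b^c}]$, with $f^b=f-E[f\mid x_{b^c}]$. Under $\nu_P$, the conditional law of $x_b$ given the other sites is within a factor $A$ of $\mu_b$. Hence
$$|\nu_P(h_If)|\le\sum_{b\in I}\Big\{E\big(|g_b|1_{B(b,I)}D_P|f^b|\big)+C\,E\big(|g_b|1_{B(b,I)}\big)\,v_{5P}^{1/2}\Big\}.$$
The same comparison gives $D_P\le A^2E[D_P\mid x_{b^c}]$, so $E(g_b^21_{B(b,I)}D_P^2)\le CE(g_b^21_{B(b,I)})$. By disjointness, the first terms in braces, summed over $I$ and $b$, total at most $C\sum_b\|g_b\|_2v_b^{1/2}\le C(\sum e'_b)^{1/2}$.

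For each $I$, the second terms total at most $C\gamma^{1/2}a'(I)(|I|v_{5P})^{1/2}$, where $a'(I)=|I|^{-1}\sum_{b\in I}E(g_b^21_{B(b,I)})$. Disjointness also gives $\|a'\|_*\le2$.

*Step 5: summation.* Let $e$ be the measure with mass $e_b$ at the left endpoint of $b$. Then $v_{5P}\le e(12I)$. For any $\alpha\ge0$ on $\mathcal T$ we have the Carleson embedding
$$\sum_I\alpha(I)\{|I|e(12I)\}^{1/2}\le C\Big\{\|\alpha\|_*\;e(\mathbb R)\sum_I\alpha(I)|I|\Big\}^{1/2}.$$
Indeed, by the Hardy–Littlewood inequality, the maximal nodes with $e(12I)>u^2|I|$ have total length at most $Ce(\mathbb R)/u^2$. So the left side is at most $\int_0^\infty\min\{\sum\alpha(I)|I|,\ C\|\alpha\|_*e(\mathbb R)/u^2\}\,du$.

Apply the embedding to $\alpha=1_{\mathcal S}$, to $\alpha=\gamma^{-1/2}a$ and to $\alpha=\gamma^{1/2}a'$. Each gives at most $C(\gamma\sum e_b)^{1/2}$, which proves (18). ∎

### F. Proof of Theorem 1

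Let $\tau_1\ge1$ be the constant in braces in Proposition 3. Take a system with $\Phi_3(M)\le\lambda$, let $z$ attain $\Phi_3(M)$, and put $Q_0=((\lambda-z)/K_2)^p$. For a system $\rho$ obtained from it by conditioning, with maximum $M^\rho$, let $Q(\rho)=E_\rho(M^\rho-z)_+^p$. Conditioning does not increase $Q$ on average. We claim that
$$\operatorname{Var}_\rho f\le\tau_1\mathcal E_\rho(f)+Q(\rho)/Q_0\qquad\text{for }0\le f\le1, \tag{22}$$
with the convention $0/0=0$.

We use induction on the number of sites, in the spirit of Lu and Yau (1993) and Anari, Liu and Oveis Gharan (2020). The claim is trivial if no sites remain or if $Q(\rho)>Q_0$. Otherwise $\Phi_2(M^\rho)\le\lambda$, and Proposition 3 supplies a partition into some number $m$ of blocks. Working under $\rho$,
$$m\operatorname{Var}f=\sum_b\operatorname{Var}E[f\mid x_b]+\sum_bE\operatorname{Var}(f\mid x_b)\le\tau_1\mathcal E(f)+(m-1)\tau_1\mathcal E(f)+m\,Q(\rho)/Q_0.$$
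This proves (22).

For the original system, $Q(\mu)\le\delta_0Q_0$. Its interval marginals also have $\Phi_3\le\lambda$, so Proposition 1(a) applies. Together with (13), this gives
$$T_2(\lambda)\le CT_3(\lambda)\le C_\gamma T_2(\lambda-c)+C\gamma\,T_2(\lambda).$$
The last constant $C$ does not depend on $\gamma$, and $T_2(\lambda)$ is finite. Fixing $\gamma$ small, we get $T_2(\lambda)\le CT_2(\lambda-c)$, where $C$ and $c$ depend only on $\varepsilon$.

Now $T_2(\lambda)=1$ for $\lambda<\varepsilon$, and every system has $\Phi_2(M)\le1/\varepsilon$. Hence $\tau(\mu)\le C$ for all systems, whatever $d$ is. The entropy inequality for systems follows from Proposition 1(b), because $\operatorname{Var}\sqrt F\le\operatorname{Ent}F$ under every probability measure.

For a general target, choose increasing finite partitions of each $\mathsf X_i$ that generate its Borel sets, and discard null cells. By (2), each induced law $\mu$ is a system with $Y_k=\mu_{\le k}\mu_{>k}/\mu$. For functions measurable at a fixed stage, both inequalities pass to the limit by martingale convergence. Approximation extends them to bounded functions, and truncation extends them to the stated classes. ∎

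### G. Proof of Theorem 2

Constants may now depend on $\delta$. By (2), $\varepsilon^3\pi_i\le\pi(\cdot\mid x_{(i)})\le\varepsilon^{-3}\pi_i$. The usual minorization for independence samplers (Mengersen and Tweedie, 1996) therefore gives
$$P_i=\delta'G_i+(1-\delta')R_i,\qquad \delta'=\delta\varepsilon^3/2,$$
where $R_i$ is also an update of component $i$. Call $i$ *refreshed* once $G_i$ has been used.

Start at any $x$, and condition on the sequence of kernels $G_i$ and $R_i$ that is used. After $n$ updates, the law is at most $C^n$ times the product of the marginals $\pi_i$ over refreshed components and some probability measure on the others. This follows by induction from three facts:

* $G_i\le C\pi_i$;
* $R_i$ maps $\pi_i$ to at most $C\pi_i$ for every $x_{(i)}$, by invariance;
* $R_i$ is at most $C$ times a kernel that does not depend on $x_{(i)}$. For an independence update it is at most twice the sum of $p_i$ and the point mass at $x_i$.

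Since $\prod_i\pi_i\le\varepsilon^{-d}\pi$, the density with respect to $\varpi$ is at most $C^n$ once all components are refreshed.

(a) After $\lceil n/2\rceil$ steps, some component is unrefreshed with probability at most $de^{-\delta'r_*n/2}$. On the complementary event the relative entropy is at most $Cn$. The update $G_i$ lowers the entropy of a density $F$ by $\operatorname{Ent}_iF$, and $R_i$ does not raise it. By convexity and Theorem 1, each further step multiplies the relative entropy by at most $1-r_*/C$. Pinsker's inequality and $d\le1/r_*$ give (a).

(b) We use the telescoping comparison of scans; see Chlebicka, Łatuszyński and Miasojedow (2025) and Gaitonde and Mossel (2024). Number the updates in the order in which they act on functions. Let $f_0$ be centered and $f_j=P_jf_{j-1}$. The decomposition of $P_j$ gives
$$\|f_j\|_2^2\le\|f_{j-1}\|_2^2-\delta'v_j(f_{j-1}),\qquad \|f_j-f_{j-1}\|_2^2\le4v_j(f_{j-1}).$$
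Since $v_j(f_0)\le2v_j(f_{j-1})+2\|f_0-f_{j-1}\|_2^2$, it follows that $\mathcal E(f_0)\le Cd^2(\|f_0\|_2^2-\|f_d\|_2^2)$. By Theorem 1, every composition has norm at most $1-1/(Cd^2)$ on centered functions. So does every mixture of compositions.

After $C\log(2d/u)$ sweeps, all components are refreshed with probability at least $1-u/2$. On that event the density is at most $\exp\{Cd\log(2d/u)\}$. A further $Cd^3\log(2d/u)$ sweeps bring its $L^2$ distance from 1 below $u/2$. ∎
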